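# A Nearest-Point Proof of the Fixed Point Theorem for Set-based Value Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Li, Adjé, Garoche and Açıkmeşe on Markov decision processes (MDPs) with parameters in a compact set. The theorem says that the set-based value operator is a contraction whose iterates converge to a unique compact fixed point set. We derive it from one inequality for the point-to-set distance. Maximizing the inequality gives the contraction. Minimizing it shows that any two non-empty compact forward invariant sets meet, and the intersection of all such sets is then the fixed point set. The proof does not use completeness of the Hausdorff metric, Banach's theorem or Zorn's lemma, and its existence step involves no iteration. The same construction gives brief proofs of the convergence of non-stationary value iteration and of the bounds on the fixed point set. Finally, we recover the ordering of the optimistic and robust bounds, and show that one equality in it can fail for non-convex parameter sets.

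## 1 Introduction

A planner that runs value iteration in a changing environment applies a different Bellman operator at each step. Its value vectors need not converge, and their long-run behavior is described by a *set*. This set can be intricate even for the smallest MDP.

**Example 1 (Switching cost).** Take one state, one action, discount factor $1/3$, and a cost $c^k\in\{0,2/3\}$ that changes with time. Value iteration reads $V^{k+1}=c^k+V^k/3$. The two constant cost sequences give the limits $0$ and $1$, while alternating costs give the cluster points $1/4$ and $3/4$. The non-empty compact set that equals the union of its images under the two updates is the middle-thirds Cantor set.

Li et al. [1, Sec. 3] prove that such a *fixed point set* exists, is unique and attracts set-based value iteration, for every value operator and every compact parameter set. The rest of their analysis rests on this theorem. Its substantial part is existence, which they obtain by citing the completeness of the space of compact sets. Can the fixed point set be exhibited directly?

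**Contributions.** We prove the theorem under its original hypotheses, using only the elementary facts about compactness listed under Notation. The fixed point set is defined as the intersection of all non-empty compact sets that the operator maps into themselves. A one-line nearest-point argument shows that these sets meet. Because the fixed point set is the *least* such set, the bounds of [1] follow without a lemma on convergent sequences of sets.

**Related research.** The theorem extends the cost-only result of [2]. It is also an instance of Hutchinson's theorem on iterated function systems [3], in its form for compact families of maps [4], [5, Thm. 5.1]. We know of four kinds of proof. Each needs an ingredient that ours omits.

1. *Contraction on the space of sets* [1, 2, 5]. This applies Banach's theorem and needs the completeness of the Hausdorff metric [6], for which [7] gives a recent simplified proof.
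2. *Coding* [3], [8, Thm. 3.7]. This needs the space of infinite parameter sequences, the convergence of infinite compositions, and the continuity of their limit.
3. *Nested iterates* [9], [10, Ch. 9]. This intersects the iterates of one invariant compact set. It needs a further limit argument to pass the operator through the intersection; see [11, Prop. 3.1, Lem. 3.2].
4. *Minimal sets* [12, Prop. 3.2]; see also [8, Sec. 7.2]. This selects a minimal invariant compact set by Zorn's lemma.

The last two are the closest to our proof, and they are already short. Compared with them, we replace the limit argument, or Zorn's lemma, by a second use of the inequality that proves the contraction. We also obtain the least invariant set directly.

The ingredients are classical. Intersecting all invariant sets is the Knaster–Tarski argument [13], and Hayashi [9] treated self-similar sets as order-theoretic fixed points. Showing that a minimal distance vanishes because a contraction would decrease it is the usual proof of Edelstein's theorem [14]. It is also known that the attractor is the least non-empty closed invariant set; see [15] and [16, Lem. 2.1, Thm. 2.2], where the latter relies on Hutchinson's theorem. Our contribution is only the arrangement that turns this description into the existence proof.

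**Notation:** We write $[N]=\{1,\dots,N\}$, and $\Delta_N$ for the probability simplex in $\mathbb R^N$. The norm $\|\cdot\|$ is the largest absolute entry, and vectors are ordered coordinate-wise. The family of non-empty compact subsets of $\mathbb R^S$ is $\mathcal K(\mathbb R^S)$. We use the following standard facts.

- A subset of a Euclidean space is compact if and only if it is closed and bounded.
- A continuous image of a compact set is compact. In particular, a continuous real function on a non-empty compact set attains its extrema.
- A non-empty family of compact sets has a common point if each of its finite subfamilies does.

## 2 Discounted MDP and value operators

An MDP has states $[S]$, actions $[A]$ and a discount factor $\gamma\in(0,1)$.

**MDP parameters.** A parameter $m=(C,P)$ consists of a cost $C_{sa}\in\mathbb R$ and a transition vector $p_{sa}\in\Delta_S$ for each state-action pair. It ranges over a non-empty set $\mathcal M\subseteq\mathbb R^{S\times A}\times\Delta_S^{SA}$.

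**MDP policy.** A policy $\pi\in\Delta_A^S$ assigns a distribution $\pi_s$ over actions to each state $s$.

**Definition 1 (Value operator [1]).** A map $h:\mathbb R^S\times\mathcal M\to\mathbb R^S$ is a *value operator* with factor $\alpha\in[0,1)$ if, for all $V,V'\in\mathbb R^S$ and $m,m'\in\mathcal M$,

1. $\|h(V,m)-h(V',m)\|\le\alpha\|V-V'\|$;
2. $V\le V'$ implies $h(V,m)\le h(V',m)$;
3. $\|h(V,m)-h(V,m')\|\le K(V)\|m-m'\|$, where $K(V)<\infty$ depends only on $V$.

**Definition 2 (Policy evaluation and Bellman operators).** Let $q_{sa}(V,m):=C_{sa}+\gamma p_{sa}^\top V$. For $s\in[S]$, set

$$g^\pi_s(V,m):=\sum_{a\in[A]}\pi_{sa}\,q_{sa}(V,m),\qquad f_s(V,m):=\min_{\pi_s\in\Delta_A}g^\pi_s(V,m)=\min_{a\in[A]}q_{sa}(V,m).$$

**Lemma 1.** *The operators $f$ and $g^\pi$ are value operators with factor $\gamma$.*

The verification is in Appendix A.

## 3 The fixed point set of a set-based value operator

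**Definition 3 (Distances).** For $V\in\mathbb R^S$ and non-empty $\mathcal W\subseteq\mathbb R^S$, let $d(V,\mathcal W):=\inf_{W\in\mathcal W}\|V-W\|$. The Hausdorff distance on $\mathcal K(\mathbb R^S)$ is

$$d_{\mathcal K}(\mathcal V,\mathcal W):=\max\Big\{\sup_{V\in\mathcal V}d(V,\mathcal W),\ \sup_{W\in\mathcal W}d(W,\mathcal V)\Big\}.$$

The function $d(\cdot,\mathcal W)$ is continuous. When $\mathcal W$ is closed, it vanishes exactly on $\mathcal W$.

**Definition 4 (Set-based value operator [1]).** A value operator $h$ induces

$$H(\mathcal V):=\{h(V,m)\mid V\in\mathcal V,\ m\in\mathcal M\},\qquad \mathcal V\subseteq\mathbb R^S.$$

The operators induced by $f$ and $g^\pi$ are written $F$ and $G^\pi$.

**Definition 5 (Trap).** A *trap* is a non-empty compact set $\mathcal V$ with $H(\mathcal V)\subseteq\mathcal V$.

Since $H$ preserves inclusion, an intersection of traps is a trap whenever it is non-empty. We now state the main theorem of [1].

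**Theorem 1.** *Let $h$ be a value operator with factor $\alpha$, and let $\mathcal M$ be compact. Then:*

1. *$H$ maps $\mathcal K(\mathbb R^S)$ into itself.*
2. *$H$ is an $\alpha$-contraction for $d_{\mathcal K}$, and exactly one $\mathcal V^\star\in\mathcal K(\mathbb R^S)$ satisfies $H(\mathcal V^\star)=\mathcal V^\star$.*
3. *For every $\mathcal V^0\in\mathcal K(\mathbb R^S)$, the iterates $\mathcal V^{k+1}=H(\mathcal V^k)$ converge to $\mathcal V^\star$.*

*In particular, these statements hold for $F$ and every $G^\pi$.*

**Proof.** By Definition 1,

$$\|h(V',m')-h(V,m)\|\le\alpha\|V'-V\|+K(V)\|m'-m\|.$$

So $h$ is continuous, and it maps each non-empty compact set $\mathcal V\times\mathcal M$ onto a non-empty compact set. This is statement 1.

*Contraction.* Let $\mathcal W$ be non-empty. Since $h(W,m)\in H(\mathcal W)$ for every $W\in\mathcal W$,

$$d\big(h(V,m),H(\mathcal W)\big)\le\alpha\,d(V,\mathcal W)\qquad\forall\,V\in\mathbb R^S,\ m\in\mathcal M.\tag{1}$$

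For $\mathcal V,\mathcal W\in\mathcal K(\mathbb R^S)$, maximize (1) over $\mathcal V\times\mathcal M$ and then exchange the two sets. This gives $d_{\mathcal K}(H(\mathcal V),H(\mathcal W))\le\alpha\,d_{\mathcal K}(\mathcal V,\mathcal W)$.

*Existence.* Let $\rho:=\max_{m\in\mathcal M}\|h(0,m)\|/(1-\alpha)$. The ball $\|V\|\le\rho$ is a trap, because on it $\|h(V,m)\|\le\alpha\rho+(1-\alpha)\rho$.

Given traps $\mathcal V$ and $\mathcal W$, let $V$ be a point of $\mathcal V$ nearest to $\mathcal W$, and take any $m\in\mathcal M$. Since $h(V,m)\in\mathcal V$ and $H(\mathcal W)\subseteq\mathcal W$, inequality (1) gives

$$d(V,\mathcal W)\le d\big(h(V,m),\mathcal W\big)\le\alpha\,d(V,\mathcal W).\tag{2}$$

Hence $V\in\mathcal W$, so $\mathcal V\cap\mathcal W$ is a trap. All finite intersections of traps are therefore traps. By compactness,

$$\mathcal V^\star:=\bigcap\{\mathcal V\mid \mathcal V\text{ is a trap}\}\tag{3}$$

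is non-empty, and thus a trap. Applying $H$ to $H(\mathcal V^\star)\subseteq\mathcal V^\star$ shows that the non-empty compact set $H(\mathcal V^\star)$ is also a trap, so it contains $\mathcal V^\star$. Therefore $H(\mathcal V^\star)=\mathcal V^\star$.

*Convergence and uniqueness.* The contraction gives

$$d_{\mathcal K}(\mathcal V^k,\mathcal V^\star)\le\alpha^k\,d_{\mathcal K}(\mathcal V^0,\mathcal V^\star)\to0.$$

If $\mathcal V^0$ is a fixed point, the left side is constant in $k$, so $\mathcal V^0=\mathcal V^\star$. Lemma 1 gives the claim for $F$ and $G^\pi$. ∎

**Remark 1 (Hypotheses).** We have made explicit two conventions that the statement in [1] requires. First, sets are non-empty, since $H(\emptyset)=\emptyset$. Second, the factor $\alpha$ is common to all $m$. To see that this is needed, let $S=A=1$, let the cost $c$ range over $[0,1]$, and put

$$h(V,c)=(1-c)\min\{\max\{V,0\},c\}.$$

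Each $h(\cdot,c)$ is an order-preserving contraction, and $h$ is Lipschitz in $c$. However, $H(\{0\})=\{0\}$ and $(1-t)t\in H(\{t\})$ for all $t\in(0,1)$, so $H$ is not a contraction.

## 4 Consequences for the fixed point set

The proof of the main theorem is complete. This section shows how (1)–(3) shorten the results that [1, Secs. 4 and 6] builds on it. From here on, $\mathcal M$ is compact.

### 4.1 Value iteration with changing parameters

**Proposition 1.** *Let $V^{k+1}=h(V^k,m^k)$, with arbitrary $V^0\in\mathbb R^S$ and $m^k\in\mathcal M$. Then*

$$d(V^k,\mathcal V^\star)\le\alpha^k\,d(V^0,\mathcal V^\star).\tag{4}$$

*In particular:*

1. *The sequence has a cluster point, and all its cluster points lie in $\mathcal V^\star$.*
2. *If $V^0\in\mathcal V^\star$, the whole sequence lies in $\mathcal V^\star$.*
3. *If $V=h(V,m)$ for some $m\in\mathcal M$, then $V\in\mathcal V^\star$.*

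**Proof.** Inequality (1) with $\mathcal W=\mathcal V^\star$ gives (4). As $\mathcal V^\star$ is compact, the sequence is bounded, and the first two claims follow. For the third, apply (4) to the constant sequence $V^k=V$. ∎

### 4.2 Bounds and extremal elements

**Corollary 1 (Least invariant set).** *Every non-empty closed set $\mathcal W$ with $H(\mathcal W)\subseteq\mathcal W$ contains $\mathcal V^\star$.*

**Proof.** The argument for (2) does not need $\mathcal W$ to be bounded. With $\mathcal V=\mathcal V^\star$, it shows that $\mathcal V^\star\cap\mathcal W$ is a trap. By (3), this trap contains $\mathcal V^\star$. ∎

**Definition 6 (Bound operators [1]).** For $s\in[S]$, let

$$\underline h_s(V):=\min_{m\in\mathcal M}h_s(V,m),\qquad \overline h_s(V):=\max_{m\in\mathcal M}h_s(V,m).$$

Minima and maxima of non-decreasing $\alpha$-Lipschitz functions are again non-decreasing and $\alpha$-Lipschitz. Thus $\underline h$ and $\overline h$ are order-preserving contractions. We now use Banach's theorem in $\mathbb R^S$: a contraction has a unique fixed point, to which its iterates converge from every starting point. Denote the fixed points of $\underline h$ and $\overline h$ by $\underline X$ and $\overline X$.

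**Assumption 1 (Containment condition [1]).** For each $V\in\mathbb R^S$, there are $\underline m,\overline m\in\mathcal M$ with $h(V,\underline m)=\underline h(V)$ and $h(V,\overline m)=\overline h(V)$.

**Theorem 2.** *Every $V\in\mathcal V^\star$ satisfies $\underline X\le V\le\overline X$. Under Assumption 1, $\underline X$ and $\overline X$ belong to $\mathcal V^\star$, and so are its least and greatest elements.*

**Proof.** If $V\le\overline X$, then $h(V,m)\le\overline h(\overline X)=\overline X$ for every $m$. By Corollary 1, the closed set $\{V\mid V\le\overline X\}$ contains $\mathcal V^\star$. The lower bound is symmetric. Under Assumption 1, each of $\underline X$ and $\overline X$ is fixed by some $h(\cdot,m)$, so Proposition 1 places it in $\mathcal V^\star$. ∎

## 5 Optimistic and robust bounds

Define two order-preserving $\gamma$-contractions by

$$T^o_s(V):=\min_{\pi_s\in\Delta_A}\underline g^{\pi}_s(V),\qquad T^r_s(V):=\min_{\pi_s\in\Delta_A}\overline g^{\pi}_s(V),\qquad s\in[S].$$

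Let $W^o$ and $W^r$ be their fixed points. The *optimistic policy* $\pi^o$ and the *robust policy* $\pi^r$ attain these minima at $W^o$ and $W^r$, respectively. They exist by continuity and the compactness of $\Delta_A$.

Write $g^o$ and $g^r$ for their policy evaluation operators. Let $\mathcal V^B,\mathcal V^o,\mathcal V^r$ be the fixed point sets induced by $f,g^o,g^r$. The coordinate-wise infimum and supremum of $\mathcal V^B$ are $\underline V^B$ and $\overline V^B$, and likewise for the other two sets.

**Theorem 3.** *If $f$, $g^o$ and $g^r$ satisfy Assumption 1, then*

$$\underline V^B=W^o=\underline V^o\le\underline V^r,\qquad \overline V^B\le W^r=\overline V^r\le\overline V^o.$$

*If $\mathcal M$ is also convex, then $\overline V^B=\overline V^r$.*

**Proof.** By Theorem 2, the six extremal vectors are the fixed points of the corresponding bound operators. The vector $W^o$ is fixed by $T^o=\underline f$ and by $\underline g^o$, and $W^r$ is fixed by $\overline g^r$. This gives the displayed equalities.

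Suppose that $T\le T'$ are order-preserving contractions with fixed points $X$ and $X'$. Then $T(X')\le X'$, so the iterates of $T$ from $X'$ decrease to $X$, and $X\le X'$. Applying this to $\underline f\le\underline g^r$ and to $\overline f\le T^r\le\overline g^o$ gives the inequalities.

For the last claim, we use the minimax theorem [17]: a function that is affine in each of two variables, which range over non-empty compact convex subsets of Euclidean spaces, satisfies $\min\max=\max\min$. The function $g^\pi_s(V,m)$ is affine in $\pi_s$ and in $m$. For convex $\mathcal M$ we get $\overline f=T^r$, and so $\overline V^B=W^r$. ∎

Li et al. assume convexity when they construct $\pi^r$ [1, Sec. 5], but the statement of their ordering theorem [1, Sec. 6] does not repeat that assumption. It cannot simply be dropped.

**Example 2 (Non-convex parameters).** Take one state, two actions, and the two cost vectors $(0,1)$ and $(1,0)$. With one state, Assumption 1 holds for every value operator. Here $f(V,m)=\gamma V$, so $\mathcal V^B=\{0\}$. The robust policy minimizes the larger of the two action probabilities, so $\pi^r=(1/2,1/2)$ and $g^r(V,m)=1/2+\gamma V$. Hence

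$$\overline V^r=\frac1{2(1-\gamma)}>0=\overline V^B.$$

## 6 Conclusion

We proved the fixed point theorem for set-based value operators from the single inequality (1). At a farthest point, it shows that the operator contracts. At a nearest point, it shows that any two traps meet, so that there is a least trap. The least trap is the fixed point set, and its minimality gives the bounds used in non-stationary and robust dynamic programming.

## A Proof of Lemma 1

Since $p_{sa}\ge0$, each $q_{sa}$ is non-decreasing in $V$. For $m=(C,P)$ and $m'=(C',P')$,

$$q_{sa}(V,m)-q_{sa}(V',m')=(C_{sa}-C'_{sa})+\gamma(p_{sa}-p'_{sa})^\top V+\gamma\,(p'_{sa})^{\top}(V-V').$$

As $p'_{sa}\in\Delta_S$, the absolute value of this difference is at most

$$\big(1+\gamma S\|V\|\big)\|m-m'\|+\gamma\|V-V'\|.$$

Both the monotonicity and this bound are preserved by a fixed weighted average over $a$ and by a minimum over $a$. Hence $g^\pi$ and $f$ satisfy Definition 1 with $\alpha=\gamma$ and $K(V)=1+\gamma S\|V\|$. ∎
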